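# A sharp threshold for the distance exponent in an auxiliary function method for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary function method of Zhu and Ali pulls a random local minimizer towards the best known point $a$ by a term $k\|x-a\|$ with increasing $k$. This paper asks whether the pull makes the method faster than multistart, and what changes if the term is $k\|x-a\|^\alpha$. We use the gradient flow as the local search and minimize $\sum_{i=1}^n\phi(x_i)$ over a box, where $\phi$ is multimodal and nondegenerate. For every $\alpha<2$ and every nondecreasing sequence of values of $k$, the expected number of restarts from the worst initial point is that of multistart, up to a factor polynomial in $n$. For every $\alpha\ge2$, $O(n)$ restarts suffice, provided that the objective enters the auxiliary function linearly, $k$ grows in small steps, and $\phi$ satisfies a slope condition. The Rastrigin function satisfies this condition, and its transition occurs at $\alpha=2-\gamma_c/\ln n$ with an explicit constant $\gamma_c$. An exponential lower bound for $\alpha<2$ persists when the variables are weakly coupled.

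*Keywords:* Box constrained global minimization; Auxiliary function method; Multistart; Convergence rate

## 1. Introduction

We study the box constrained global minimization problem

$$(P)\quad\begin{cases}\min f(x)\\ \text{s.t. } x\in X=I^n,\end{cases}$$

where $I$ is a compact interval and $f$ is a smooth function with many local minimizers.

The simplest way to use a local search for problem (P) is multistart, which repeats the search from independent random points. Auxiliary function methods try to do better by using the best local minimizer found so far, called the incumbent. They include the tunneling method [1] and the filled function method [2].

In [3], Zhu and Ali gave such a method for problems that may also have nonlinear constraints; a box constrained predecessor is [4]. Above the level of the incumbent $a$, and in the box constrained case, their function is

$$v(f(x)-f(a)+\epsilon)+k\|x-a\|,$$

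where $v$ is increasing. From a random point the method follows a local minimizer of this function while $k$ grows from zero. After each increase of $k$, it tests whether a descent of $f$ gives a better point. We call this process a sweep. The convergence proof in [3] uses only the chance that the random point is already nearly optimal, so it does not show what the sweep contributes. We know of no later result that does.

Other methods have been analyzed more closely. Lauga, Molinari and Vaiter [5] proved convergence with high probability for a proximal form of basin hopping. Ozgul et al. [6] proved, under a spectral assumption, an exponential separation between fixed and decaying step sizes for noisy gradient descent on block separable functions. They left weakly coupled functions open. Neither analysis applies to the sweep.

In this paper we replace $\|x-a\|$ by $\|x-a\|^\alpha$ and ask for which $\alpha$ the sweep is better than multistart. We take the gradient flow as the local search and $f(x)=\sum\phi(x_i)$, with $\phi$ as in Section 2. Such problems are easy for a method that treats the variables one at a time, and they serve here as a test of the sweep.

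If $v$ grows like $t^q$ and $\alpha<2q$, the sweep gains at most a polynomial factor from the worst initial incumbent. This includes the choice $\alpha=1$, $q=2$ of [3]. If $q=1$, $\alpha\ge2$, the steps of $k$ are small and $\phi$ satisfies a slope condition, then $O(n)$ sweeps suffice.

The reason is easiest to see for $q=1$. Every coordinate is pulled by a spring of stiffness $k\alpha\|x-a\|^{\alpha-2}$. For $\alpha<2$, each coordinate that gives way increases the pull on the others, and the sweep jumps over the local minimizers near $a$. A bundle of fibres under a prescribed load breaks in the same way, as in the model of Daniels [7], from which we borrow this picture.

Section 2 proves that the jump occurs. Section 3 states the algorithm and gives a condition under which a sweep succeeds. Section 4 bounds the number of sweeps and locates the transition. Section 5 treats the Rastrigin function and weakly coupled problems.

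## 2. The auxiliary function and its descent paths

Except in Theorem 8, let $f(x)=\sum_{i=1}^n\phi(x_i)$. Throughout, suppose that:

- $\phi\in C^2(I)$, with $\phi'<0$ at the left end of $I$ and $\phi'>0$ at the right end;
- all stationary points of $\phi$ are nondegenerate;
- the set $W$ of local minimizers of $\phi$, called wells, has $m\ge2$ elements;
- the global minimizer $w^*$ is unique, and $\phi(w^*)=0$.

Let $B(w)$ be the attraction region of a well $w$. Let $\mathcal D(x)$ be the local minimizer of $f$ obtained by replacing each $x_i\in B(w)$ by $w$. A coordinate at a local maximizer of $\phi$ is sent to the well on its left.

Let $D$ be the length of $I$, let $M=\max|\phi''|$, and let $g$ be the least positive difference between values of $\phi$ on $W$. Choose $\mu,d>0$ such that $\phi(t)\ge\mu(t-w^*)^2$ on $I$, the cores $C(w)=[w-d,w+d]$ lie in $I$ at mutual distance at least $d$, and $\phi''\ge\mu$ on every core. Then $C(w)\subset B(w)$.

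Let $a$ be a local minimizer of $f$. Call the index $i$ bad if $a_i\ne w^*$, and suppose that there are $j\ge1$ bad indices. Write $r=\|x-a\|$ and $r_i=|x_i-a_i|$. For $\alpha>0$, put $F(x)=v(f(x)-f(a)+\epsilon)$ and

$$T_\alpha(x,k,l)=f(x)-f(a)+\big[F(x)+kr^\alpha-(f(x)-f(a))\big]u(lF(x)).$$

As in [3], $u,v\in C^1$, $v(t)=0$ for $t\le0$, and $v'(t)>0$ for $t>0$. The function $u$ increases from $u(0)=0$ to the value $1$ on $[1,\infty)$, $\epsilon>0$, and $l>\max\{1/v(\epsilon),1/\epsilon\}$. The function of [3] is $T_1$. We assume that for some $q\ge1$,

$$v'(t)=qt^{q-1}\quad\text{whenever } v(t)\ge1/l. \tag{1}$$

The experiments in [3] use $v(t)=\max^2\{0,t\}$, so $q=2$. For $q=1$ one may take $l=2/\epsilon$ and $v'(t)=\min\{lt,1\}$, $t\ge0$.

The set $\{F>1/l\}$ contains $\{f\ge f(a)\}$, and on it $T_\alpha=F+kr^\alpha$. After a change of time, the gradient flow there is

$$\dot x=-\nabla f(x)-\lambda(x-a),\qquad \lambda=\frac{k\alpha r^{\alpha-2}}{v'(f(x)-f(a)+\epsilon)}. \tag{2}$$

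A schedule is a sequence $0<k_1\le k_2\le\cdots$ tending to infinity. Let $b\neq a$ be a local minimizer with $f(b)\ge f(a)$. The *path* from $b$ consists of stages, and stage $s$ follows (2) with $k=k_s$. The path stops if it reaches $a$ or the level $F=1/l$. Otherwise any limit point $x'$ of the stage is taken as its *end point*, and the next stage starts there. Since $T_\alpha$ decreases along a stage, an end point other than $a$ is stationary for (2).

For $w\in W$ define

$$\psi_w(t)=-\frac{\phi'(t)}{t-w},\qquad \psi_w(w)=-\phi''(w).$$

This function is continuous, $|\psi_w|\le M$, and $\psi_w<0$ on $B(w)$. By (2),

$$\dot r_i=(\psi_{a_i}(x_i)-\lambda)\,r_i. \tag{3}$$

For $w'\ne w$, let $\Lambda(w,w')>0$ be the maximum of $\psi_w$ between $w$ and $w'$. A point with $\psi_w>0$ lies between $w$ and the well that attracts it. Hence

$$\Lambda(w):=\max_I\psi_w=\max_{w'\ne w}\Lambda(w,w').$$

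**Lemma 1.** *Every path has the following properties.*

1. *The coordinate $x_i$ stays between $a_i$ and $b_i$, and it never leaves $B(a_i)$ after entering it. Coordinates with the same pair $(a_i,b_i)$ remain equal.*
2. *If $\lambda\le c$ on the part of the path before $x$, where $c\ge0$, then $\psi_{a_i}\le c$ on the segment from $b_i$ to $x_i$. If moreover $b_i\neq a_i$ and $\Lambda(a_i,b_i)>c$, then $x_i\notin B(a_i)$ and $r_i>d$.*
3. *At an end point $x'\ne a$, each $i$ satisfies $x_i'=a_i$ or $\psi_{a_i}(x'_i)=\lambda$. Moreover, $\|\mathcal D(x')-a\|\ge\|x'-a\|$.*

**Proof.** (1) The coordinates solve scalar Lipschitz equations with the same function $\lambda(t)$. So equal data give equal solutions, and $x_i$ cannot cross the equilibrium $a_i$. By (3), a positive $r_i$ decreases at $x_i=b_i$ and on $B(a_i)$.

(2) We may suppose $b_i\ne a_i$. Let $z$ lie between $a_i$ and $b_i$, with $\psi_{a_i}(z)>c$. Then $z\ne a_i,b_i$, and by (3), $\dot r_i>0$ on an open interval around $z$. Coming from $b_i$, the coordinate cannot enter this interval. The second assertion follows because $\psi_{a_i}<0$ on $B(a_i)$.

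(3) The first assertion follows from (3). If $\psi_{a_i}(x_i')>0$, then $-\phi'(x_i')$ points away from $a_i$, so $\mathcal D$ moves $x_i'$ away from $a_i$. □

**Lemma 2.** *Let $E=\mu D^2+\max\phi$ and $R=\sqrt{2Ej/\mu}$. If $r\ge R$, then*

$$\mu r^2/2\le f(x)-f(a)\le Mr^2/2.$$

**Proof.** The indices that are not bad contribute at least $\mu(r^2-jD^2)$, and the bad ones at least $-j\max\phi$. So $f(x)-f(a)\ge\mu r^2-Ej$. The upper bound follows from $\nabla f(a)=0$. □

We say that a path *fails* if $f\ge f(a)$ at all its points and at $\mathcal D(x')$ for all its end points $x'$.

**Lemma 3.** *Let $\bar\lambda>\bar\Lambda\ge\Lambda(a_i)$ for all bad $i$, and let*

$$\omega=\frac{\bar\lambda-\bar\Lambda}{\bar\lambda+M},\qquad \rho\ge R\,(D/d)^{1/\omega}.$$

*Suppose that $\|b-a\|\ge\rho$, and that $\lambda\ge\bar\lambda$ whenever the path is in the shell $R\le r\le\rho$. Then the path fails.*

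**Proof.** By (3), $\dot r/r\ge-M-\lambda$. So in the shell, for a bad $i$ with $r_i>0$,

$$\frac{d}{dt}\ln(r_ir^{-\omega})\le\bar\Lambda-\lambda+\omega(M+\lambda)\le0.$$

The inequality $r_i\le D(r/\rho)^\omega$ is trivial for $r\ge\rho$, and it passes to limit points. Hence it holds up to the first point of the path with $r=R$, if there is one. At that point $r_i\le d$ for all bad $i$.

From then on the bad coordinates stay in the regions $B(a_i)$. Thus $\phi(x_i)\ge\phi(a_i)$ for every $i$, both on the path and after applying $\mathcal D$. Before that point we have $r>R$, and Lemma 2 and Lemma 1(3) apply. □

**Theorem 1.** *Let $\alpha<2q$. There is an integer $K\geq1$, independent of $n$, $a$ and the schedule, with the following property. If a local minimizer $b$ differs from $a$ in at least $Kj$ coordinates, then $f(b)>f(a)$ and the path from $b$ fails.*

**Proof.** Let $M'=M/2+\epsilon/D^2$ and $\kappa=(\mu/(2M'))^{q-1}\le1$. Since $R\ge D$, Lemma 2 gives

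$$\mu r^2/2\le f(x)-f(a)+\epsilon\le M'r^2\quad\text{for } r\ge R.$$

Let $\bar x$ and $x$ be points of the path, in this order, at distances $\bar r,r\ge R$ from $a$. Since $k$ does not decrease, (1) and (2) give

$$\lambda(x)\ge\kappa\,\lambda(\bar x)\,(\bar r/r)^{2q-\alpha}. \tag{4}$$

Fix $0<\lambda_0<\min_{w\ne w'}\Lambda(w,w')$, and put

$$\theta=\Big(\frac{\kappa\lambda_0}{2M}\Big)^{1/(2q-\alpha)}<1,\qquad K=\Big\lceil\frac{2ED^6}{\mu\theta^2d^8}\Big\rceil.$$

Suppose that $b$ and $a$ differ in $\nu\ge Kj$ coordinates, and let $\rho=\theta d\sqrt\nu$. Then $\|b-a\|\ge\rho\ge R(D/d)^3$, so $f(b)>f(a)$.

By Lemma 1(2), $r>d\sqrt\nu$ up to and including the first point $\bar x$ with $\lambda\ge\lambda_0$, or on the whole path if there is no such point. So the path can be in the shell $R\le r\le\rho$ only after $\bar x$. There (4) gives $\lambda\ge2M$. Now apply Lemma 3 with $\bar\Lambda=M$, $\bar\lambda=2M$ and $\omega=1/3$. □

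Theorem 1 says that a sweep can improve the incumbent only if its starting point has fewer than $(K+1)j$ coordinates different from $w^*$. Smaller steps of $k$ do not change this.

## 3. The method with a general exponent

The algorithm is as follows.

**Algorithm.**

*Step 1.* Take a local minimizer $a$ of $f$.

*Step 2.* Draw $y$ uniformly in $X$, and let $b=\mathcal D(y)$. If $f(b)<f(a)$ or $b=a$, set $a=b$ and repeat Step 2. Otherwise set $s=1$.

*Step 3.* Run stage $s$ of the path from $b$. Let $x'$ be the point where it stops or its end point, and let $x''=\mathcal D(x')$.

*Step 4.* If $f(x'')<f(a)$ or $x''=a$, set $a=x''$ and go to Step 2. Otherwise increase $s$ by one and go to Step 3.

Each execution of Step 2 begins a sweep, and the schedule may change from one sweep to the next. Every sweep is finite. Indeed, by Lemma 1(3), an end point other than $a$ has $d<r\le D\sqrt n$ and $\lambda\le M$, which is impossible for large $k$. For $q=1$, $\alpha\ge2$ and $k_s=s\delta$, the number of stages is at most

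$$1+M/(\alpha\delta d^{\alpha-2}). \tag{5}$$

For $\alpha=1$ and $k_s=s\delta$, this is the algorithm of [3] with three conventions. The local search is the gradient flow. Only strict improvements are accepted. A search that reaches the level $F=1/l$ is completed by a descent of $f$, and every incumbent is a local minimizer. A failing path never reaches that level, so it follows the flow of $T_\alpha$ throughout.

Next we give a condition for success. Put $\Lambda_*=\Lambda(w^*)$ and

$$\Lambda_+=\min_{w\ne w^*}\Lambda(w),\qquad \Lambda_-=\sup\{\psi_w(t): w,w'\in W,\ \phi(w')\ge\phi(w),\ t\in B(w')\}.$$

Clearly $\Lambda_-\ge\Lambda_*$. We call $\Lambda_-<\Lambda_+$ the *slope condition*. Under it, a pull of intermediate strength removes a coordinate from every well that is no better than the incumbent's, while some better well resists the pull.

For $q=1$ and $k_s=s\delta$, define

$$\lambda^\sharp=\begin{cases}\Lambda_-+\alpha\delta(D\sqrt n)^{\alpha-2},&\alpha\ge2,\\ (D\sqrt n/d)^{2-\alpha}\Lambda_-+\alpha\delta d^{\alpha-2},&\alpha\le2.\end{cases} \tag{6}$$

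**Theorem 2.** *Let $q=1$, $k_s=s\delta$ and $\lambda^\sharp<\Lambda_+$. If $b_i\neq a_i$ and $\Lambda(a_i,b_i)\ge\Lambda_+$ for some $i$, then the sweep strictly improves the incumbent.*

**Proof.** We may suppose that $f(b)\ge f(a)$ and that the sweep does not reach the level $F=1/l$, since otherwise the assertion is clear. Then $\lambda=k\alpha r^{\alpha-2}$.

Suppose that $\lambda\le\lambda^\sharp$ before stage $s$, and that stage $s-1$ ended with $\lambda\le\Lambda_-$. For $s=1$ this holds with $k_0=0$. We show that $\lambda\le\lambda^\sharp$ throughout stage $s$.

Let $\alpha\le2$. Then $k_{s-1}\alpha\le\Lambda_-(D\sqrt n)^{2-\alpha}$, so $\lambda\le\lambda^\sharp$ in stage $s$ as long as $r\ge d$. By Lemma 1(2), the stage starts with $r\ge r_i>d$, and there can be no first time with $r=d$.

Let $\alpha>2$. By (6), the stage starts with $\lambda\le\lambda^\sharp$. Suppose that $\lambda$ later takes a value $c'>\lambda^\sharp$. For $c\in(\lambda^\sharp,c')$, let $t_c$ be the first time with $\lambda=c$, so that $\dot\lambda(t_c)\ge0$. By Lemma 1(2) and (3), no coordinate moves away from $a$ at time $t_c$. Hence $\dot r(t_c)\le0$, and so $\dot\lambda(t_c)=0$. Thus the critical values of the $C^1$ function $\lambda(t)$ fill an interval, which contradicts Sard's theorem.

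In both cases Lemma 1(2) gives $x_i'\notin B(a_i)$, so $x''\ne a$. If $\lambda(x')>\Lambda_-$, then by Lemma 1(3) every coordinate of $x'$ that differs from that of $a$ is attracted by a strictly lower well. Hence $f(x'')<f(a)$. If $\lambda(x')\le\Lambda_-$, the induction continues. It cannot continue forever, since the sweep is finite. □

## 4. Convergence rate of the algorithm

Let $\tau_n$ be the expected number of sweeps until the incumbent is the global minimizer, maximized over the initial incumbent. Let $P_*=|B(w^*)|/D$, so that multistart needs $P_*^{-n}$ starts on average. Let $P_0=2d/D$ be the probability that $y_i$ lies in a given core.

We use the Chernoff bound in the following form. A sum of independent indicators with mean at least $s$ is less than $s/2$ with probability at most $e^{-s/8}$.

**Theorem 3.** *Let $\alpha<2q$. For all schedules,*

$$P_*^{-n}\,(1+n/P_*)^{-K}\le\tau_n\le P_*^{-n}.$$

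**Proof.** Step 2 finds the global minimizer with probability $P_*^n$, which gives the upper bound.

Take an incumbent with $j=1$. By Theorem 1, it changes only if at most $K$ coordinates of $b$ differ from $w^*$. This has probability at most

$$\sum_{i\le K}\binom ni P_*^{n-i}\le P_*^n(1+n/P_*)^K.\qquad\square$$

A random initial incumbent also leads to exponential time, even for an approximate solution.

**Theorem 4.** *Let $\alpha<2q$, and let the initial incumbent be $\mathcal D(y)$ with $y$ uniform in $X$. There is $c>0$ such that, for all schedules and all large $n$, with probability at least $1-e^{-cn}$ we have $f(a)-\min f\ge cn$ throughout the first $e^{cn}$ sweeps.*

**Proof.** Let $\beta=P_0/(2K)$ and $\beta'=P_0\beta/2$. Initially $j\ge P_0n/2\ge\beta'n$, except with probability $e^{-P_0n/8}$. Consider a sweep that starts with $j\ge\beta'n$.

Suppose that $j\le\beta n$. Except with probability $e^{-P_0n/8}$, at least $P_0n/2\ge Kj$ coordinates $y_i$ lie in cores other than $C(a_i)$. Then $a$ is unchanged, by Theorem 1.

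Suppose that $j>\beta n$. Except with probability $e^{-P_0\beta n/8}$, at least $\beta'n$ bad indices have $y_i\in C(a_i)$. They remain bad, by Lemma 1(1).

So $j\ge\beta'n$ during $N$ sweeps with probability at least $1-(N+1)e^{-P_0\beta n/8}$. Since $f(a)-\min f\ge gj$, the theorem follows. □

For the upper bound we need the Kolmogorov–Rogozin inequality [8]. Suppose that each of $N$ independent random variables lies in any closed interval of a given length with probability at most $1-P$. Then their sum lies in any such interval with probability at most $C_0/\sqrt{NP}$, where $C_0$ is an absolute constant.

**Theorem 5.** *Let $q=1$, $k_s=s\delta$ and $\lambda^\sharp<\Lambda_+$. Then $\tau_n\le Cn$, where $C$ depends only on $\phi$. In particular, under the slope condition this holds for every $\alpha\ge2$ and*

$$0<\delta<\frac{\Lambda_+-\Lambda_-}{\alpha(D\sqrt n)^{\alpha-2}}.$$

**Proof.** Fix an incumbent and a bad index $i$. Some well $w'$ has $\Lambda(a_i,w')\ge\Lambda_+$, and $b_i=w'$ with probability at least $P_0$. By Theorem 2, the sweep then improves $a$. It remains to control very small improvements.

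By Lemma 1(1), the new incumbent has coordinates $\sigma(a_i,b_i)$ for one of at most $m^{m^2}$ maps $\sigma:W^2\to W$ with $\sigma(w,w)=w$. For a fixed $\sigma$, the change of $f$ is

$$S_\sigma=\sum_i\big[\phi(\sigma(a_i,b_i))-\phi(a_i)\big].$$

The terms are independent. Let $N_\sigma$ of them be not identically zero. Each of these is $0$ with probability at least $P_0$, and has modulus at least $g$ with probability at least $P_0$. Choose $N_0$ with $m^{m^2}C_0/\sqrt{N_0P_0}\le P_0/2$. Then

$$Pr\{-g/2\le S_\sigma\le0\ \text{ for some }\sigma\text{ with }N_\sigma>N_0\}\le P_0/2.$$

The sums with $N_\sigma\le N_0$ take values in a finite set that depends only on $\phi$. Choose $h\in(0,g/2]$ such that this set does not meet $(-h,0)$. Then each sweep lowers $f(a)$ by at least $h$ with probability at least $P_0/2$. Since $0\le f\le n\max\phi$, we get $\tau_n\le2n\max\phi/(P_0h)$. □

For $q=1$ and under the slope condition, Theorems 3 and 5 show that the threshold is $\alpha=2$. The next result describes it on the scale $1/\ln n$.

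**Theorem 6.** *Let $q=1$ and $\alpha=2-\gamma/\ln n$, where $\gamma\ge0$ is fixed.*

1. *If $e^{\gamma/2}\Lambda_-+2\delta<\Lambda_+$, the schedule $k_s=s\delta$ gives $\tau_n=O(n)$.*
2. *If $e^{\gamma/2}\Lambda_*>\Lambda_+$, then $\tau_n\ge e^{P_0(n-1)/8}$ for all schedules and all large $n$.*

**Proof.** (1) By (6), $\lambda^\sharp\to e^{\gamma/2}\Lambda_-+2\delta$. So Theorem 5 applies for large $n$.

(2) Take $a=(w,w^*,\ldots,w^*)$, where $w\ne w^*$ and $\Lambda(w)=\Lambda_+$. Take $w'$ with $\Lambda(w^*,w')=\Lambda_*$. Choose $\lambda_1<\Lambda_*$, $\zeta\in(0,1/2)$ and $\bar\lambda$ such that

$$\Lambda_+<\bar\lambda<\lambda_1e^{\gamma(1/2-\zeta)}.$$

Except with probability $e^{-P_0(n-1)/8}$, at least $P_0(n-1)/2$ indices $i\ge2$ have $b_i=w'$. By Lemma 1(2), we then have $r\ge r_0:=d\sqrt{P_0(n-1)/2}$ up to the first point with $\lambda\ge\lambda_1$. For large $n$, points with $r\le n^\zeta$ can only come later, and they satisfy

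$$\lambda\ge\lambda_1(r_0n^{-\zeta})^{\gamma/\ln n}.$$

The right side tends to $\lambda_1e^{\gamma(1/2-\zeta)}>\bar\lambda$. Since $j=1$, the number $R$ does not depend on $n$. So for large $n$, Lemma 3 applies with $\bar\Lambda=\Lambda_+$ and $\rho=n^\zeta$, and the incumbent is unchanged. □

If $\Lambda_-=\Lambda_*<\Lambda_+$, the two parts of Theorem 6 meet at

$$\gamma_c=2\ln(\Lambda_+/\Lambda_*). \tag{7}$$

The equality $\Lambda_-=\Lambda_*$ holds whenever $\phi$ has two wells. For such $\phi$, the case $\gamma=0$ also shows that the slope condition is necessary for a polynomial bound at $\alpha=2$, apart from the boundary case $\Lambda_-=\Lambda_+$.

## 5. Test problems

We first consider the Rastrigin function, for which

$$\phi(t)=t^2+10(1-\cos2\pi t),\qquad I=[-5.12,\,5.12].$$

**Theorem 7.** *This function satisfies the assumptions of Section 2, and $\Lambda_-=\Lambda_*<\Lambda_+-2$.*

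**Proof.** The signs of $\phi'$ at the ends of $I$ are as required. A stationary point has $|\sin2\pi t|=|t|/(10\pi)<0.17$, so it is nondegenerate. The wells are $t_0=0$ and $\pm t_p$ for $1\le p\le5$, where $t_p\in(p-\frac14,p)$.

Put $\xi_p=2\pi(p-t_p)$. Then $\sin\xi_p=t_p/(10\pi)$. So $0=\xi_0<\cdots<\xi_5<0.17$, and $\phi(t_p)$ increases with $p$.

Let $G(\xi,s)=(\sin\xi-\sin s)/(s-\xi)$. Direct substitution gives, for $\Delta>0$,

$$\psi_{t_p}(t_p\mp\Delta)=40\pi^2\,G(\pm\xi_p,\ \pm\xi_p+2\pi\Delta)-2.$$

For $|\xi|<0.17$, the maximum $H(\xi)=\max_{s>\xi}G(\xi,s)$ is positive and is attained at some $s\in(\pi-\xi,3\pi/2]$. Increasing $\xi$ with this $s$ fixed increases the numerator and decreases the denominator. So $H$ is strictly increasing. The maximizing $s$ corresponds to $\Delta<1$, and therefore $\Lambda(t_p)=40\pi^2H(\xi_p)-2$.

Let $p\ge1$, and consider the attraction regions of the other wells that are not lower than $t_p$. On those to the right of $t_p$ we have $G\le H(-\xi_p)<H(0)$. Those to the left lie in $\{t<-1/2\}$. There $\Delta>5/4$, so

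$$G<\frac{1.17}{2.5\pi}<\frac{2}{3\pi}\le H(0).$$

By symmetry, it follows that $\Lambda_-=\Lambda_*$.

Finally, evaluating $G(\xi_1,\cdot)$ at the maximizer for $\xi=0$ gives $H(\xi_1)\ge H(0)+2\sin\xi_1/(3\pi)$. Hence $\Lambda_+-\Lambda_*\ge8t_1/3>2$. □

Numerically, $P_*^{-1}\approx10.19$, $\Lambda_*\approx83.8$, $\Lambda_+\approx87.2$, and (7) gives $\gamma_c\approx0.08$. With the parameters of [3], Theorem 3 gives $\tau_n^{1/n}\to P_*^{-1}$. Squaring the norm is not enough while $q=2$, since then $\alpha<2q$ still holds. With $q=1$, $\alpha=2$ and the step $\delta=1$ of [3], Theorem 5 gives $O(n)$ sweeps, and by (5) each has fewer than 200 stages.

Next we show that exact separability is not essential. For any $\phi$ as in Section 2, let

$$f(x)=\sum_i\phi(x_i)+V(x),\qquad |\partial_iV|\le\eta,\quad\sum_{i'}|\partial_i\partial_{i'}V|\le\eta\quad\text{for all } i, \tag{8}$$

where $V\in C^2(X)$. An example is a small multiple of $\sum(x_i-x_{i+1})^2$. Now $\mathcal D(x)$ denotes the limit of the gradient flow of $f$, and saddle points are not accepted as incumbents.

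**Theorem 8.** *In each of the following cases there is $\eta>0$, independent of $n$, such that the assertion holds for all $f$ of the form (8).*

1. *If $\alpha<2q$, the conclusion of Theorem 4 holds.*
2. *Let $\Lambda_-<2k<\Lambda_+$. Consider the iteration that follows the gradient flow of $f(x)+k\|x-a\|^2$ from a uniform point $y$ to a limit point $x'$, and replaces $a$ by $\mathcal D(x')$. From any local minimizer, it reaches the global minimizer in $O(\log n)$ expected iterations.*

**Proof.** We use the following consequence of (2) and (8), which includes the flow of $f$ as the case $\lambda=0$.

(B) As long as $-\phi'(z)-\lambda(z-a_i)$ has modulus greater than $\eta$, the coordinate $x_i$ can cross $z$ only in the direction given by the sign of this number.

Let $\eta$ be small. By (B), the box $X$ is invariant, and each product of cores, called a cell, is invariant under the flow of $f$. The function $f$ is strictly convex on each cell. So each cell contains exactly one local minimizer, whose coordinates are within $\eta/\mu\le d/2$ of the wells.

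At any stationary point $|\phi'(x_i)|\le\eta$, so each coordinate is close to a stationary point of $\phi$. Thus the stationary points outside the cells are nondegenerate and are not local minimizers. By the stable manifold theorem, $\mathcal D(y)$ is almost surely a local minimizer.

Let $a_i\in C(w_i)$, and call $i$ bad if $w_i\ne w^*$. Replacing the $j$ bad coordinates by $w^*$ lowers $f$ by at least $(g-\eta D)j\ge gj/2$. Hence the global minimizer is the one with $j=0$. By (B), a coordinate in $C(w_i)$ stays there for every $\lambda\ge0$.

(1) The proof of Theorem 4 applies once we find $\beta\in(0,1)$ with the following property: a sweep leaves $a$ unchanged if $j\le\beta n$ and at least $P_0n/2$ coordinates $y_i$ lie in cores other than $C(w_i)$.

As in Lemma 2, we have $f(x)-f(a)\ge\mu r^2/2-Ej-C\eta n$, where $C$ depends only on $\phi$. So for any $\theta>0$, if $\beta$ and $\eta$ are small and $n$ is large,

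$$\mu r^2/4\le f(x)-f(a)\le2Mr^2-\epsilon\quad\text{for } r\ge\theta\sqrt n. \tag{9}$$

We fix $\theta$ below.

By (B), the coordinates in other cores stay in them as long as $\lambda\le\lambda_0:=\mu d/(2D)$. Put $\theta_0=d\sqrt{P_0/2}$. Up to the first point with $\lambda\ge\lambda_0$, the path and its images under $\mathcal D$ satisfy $r\ge\theta_0\sqrt n$. After that point, (9) gives, as in (4),

$$\lambda\ge c_1(\sqrt n/r)^{2q-\alpha}\quad\text{for } r\ge\theta\sqrt n, \tag{10}$$

where $c_1=\lambda_0(\mu/(8M))^{q-1}\theta_0^{2q-\alpha}$ does not depend on $\theta$. Choose $\theta_1\in(0,\theta_0)$ with $c_1\theta_1^{\alpha-2q}\ge4M$, and set

$$\theta_2=\theta_1\Big(\frac d{2D}\Big)^3,\qquad\theta=\min\Big\{\theta_2,\ \frac{\theta_1^2}{4D}\Big\}.$$

In the shell $\theta_2\sqrt n\le r\le\theta_1\sqrt n$ we have $\lambda\ge4M$. Also $\|\nabla f(x)\|\le2M\|x-a\|$, in both the Euclidean and the maximum norm. So the shell contains no end point. With $S=\int\lambda\,dt$ measured from the time of entry, (2) gives

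$$\dot r\le-\lambda r/2,\qquad r\ge\theta_1\sqrt n\,e^{-3S/2},\qquad\|x-a\|_\infty\le De^{-S/2}.$$

A path that enters the shell therefore crosses it and leaves with $\|x-a\|_\infty\le d/2$. It then stays in the cell of $a$, where $f\ge f(a)$ and $\mathcal D(x)=a$. By (9), $f\ge f(a)$ at all earlier points of the path as well.

It remains to consider $\mathcal D(x')$ for an end point with $r>\theta_1\sqrt n$ at which (10) holds. There $\lambda\ge c_1D^{\alpha-2q}$, and at least $3\theta_1^2n/(4D^2)$ coordinates have $r_i\ge\theta_1/2$. For each of them,

$$-\phi'(x_i')=\lambda(x_i'-a_i)+\partial_iV(x')$$

points away from $a_i$ and has modulus greater than $\eta$, if $\eta$ is small. By (B), the flow of $f$ cannot bring this coordinate closer to $a_i$. Hence $\|\mathcal D(x')-a\|\ge\theta\sqrt n$, and (9) excludes an improvement.

(2) Here $\lambda=2k$. Stationarity gives $|\psi_{w_i}(x_i')-\lambda|\,|x_i'-w_i|\le(1+\lambda/\mu)\eta$. So for small $\eta$, either $x_i'\in C(w_i)$ or $\psi_{w_i}(x_i')>\Lambda_-$.

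In the second case $x_i'\in B(w')$ with $\phi(w')<\phi(w_i)$, and $|\phi'(x_i')|\ge\Lambda_-d$. The last inequality keeps $x'_i$ at a fixed distance from the local maximizers of $\phi$. So for small $\eta$, the flow of $f$ carries the coordinate into $C(w')$. Thus $\mathcal D(x')$ is a local minimizer, and each $w_i$ is either kept or replaced by a lower well.

Let $i$ be bad, and let $z$ maximize $\psi_{w_i}$. The point $z$ lies between $w_i$ and another well, so $y_i$ lies beyond $z$ with probability at least $d/D$. Since $\psi_{w_i}(z)\ge\Lambda_+>\lambda$, (B) prevents the coordinate from passing $z$. Then the second case occurs.

Each coordinate needs at most $m-1$ such improvements. So the probability that some index is bad after $N$ iterations is at most $Cne^{-cN}$, with $C,c>0$ depending only on $\phi$. This gives the assertion. □

## 6. Conclusions

On the problems considered here, the exponent of the distance term decides whether the sweep is useful. For $\alpha<2q$ the method needs exponentially many sweeps under every nondecreasing schedule. In the separable case, its cost from the worst initial incumbent is within a polynomial factor of that of multistart. For $q=1$ and $\alpha\ge2$, the slope condition and small steps of $k$ give $O(n)$ sweeps in the separable case. This favours the squared norm together with a function $v$ that is linear away from zero.

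The results concern the gradient flow and count sweeps rather than function evaluations. They do not cover a line search that jumps between attraction regions, as the BFGS search in [3] may do. The range $q>1$, $\alpha\ge2q$ remains open.
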